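\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=1pt,topsep=3pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Ptr}{\mathsf{Pointers}}
\newcommand{\stp}{\mathsf{stop}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\assume}{\mathbf{assume}}
\newcommand{\alloc}{\mathbf{alloc}}
\newcommand{\free}{\mathbf{free}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\fld}[2]{#1{\cdot}#2}
\newcommand{\wh}{\widehat}

\title{Deciding Memory Safety for Streaming-Coherent Programs\\ on Forests via Single-Pass Counterexamples}
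\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mathur, Murali, Krogmeier, Madhusudan and Viswanathan that, over a fixed signature, memory safety of streaming-coherent programs on forest data-structures is $\PSPACE$-complete. An unsafe streaming-coherent program fails on some run in which no value comes back after being discarded. An ordinary interpreter that guesses its input finds such runs in polynomial space. No streaming congruence closure is needed. The proof covers non-unary data functions, on which the original automaton is inexact. The printed definition of the terms computed by an execution needs a correction. We use the one implicit in the original automaton, and show that without it the problem is undecidable.
\end{abstract}

\section{Introduction}

Memory safety asks that a program never read, write or free an unallocated location. It is undecidable for programs with loops and an unbounded heap. Building on the theory of coherent uninterpreted programs~\cite{MMV19}, Mathur, Murali, Krogmeier, Madhusudan and Viswanathan~\cite{MMKMV20} isolated a decidable case, in which the initial heap consists of disjoint lists and trees and the program is \emph{streaming-coherent}. Roughly, such a program never recomputes a term it has discarded, and never equates two data values after discarding something computed from them. Their main theorem says that this case is $\PSPACE$-complete.

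Their argument constructs an automaton that maintains what is \emph{known} about the variables in all heaps consistent with the execution read so far. Its states have eight components, its transitions have eleven cases, and its correctness~\cite[Lemma~8]{MMKMV20} is stated without proof.

\emph{In this paper we prove the theorem by following one concrete run, so that the algorithm never reasons about terms or congruences.}

\subsection{Single-Pass Counterexamples}

Call a run \emph{single-pass} if the times at which the program holds any given value form an interval. We show that an unsafe streaming-coherent program has an unsafe single-pass run. Starting from any unsafe run, we pull apart the values that are equal only by coincidence. The two coherence conditions then say that a lookup returns a value that is either held or new, and that an equality test merges only values that are held. Both operations preserve intervals. Coherence is used nowhere else in the upper bound.

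\subsection{Application to Deciding Memory Safety}

To search for an unsafe single-pass run, we execute the program and guess each entry of the initial heap, or of a function table, when it is first needed. Whatever concerns a discarded value can be erased, since the value never returns. Polynomial space therefore suffices.

\paragraph{Technical Challenges.}
Govind, Shoham and Gurfinkel~\cite{GSG21} observed that the streaming congruence closure of~\cite{MMV19} is inexact for non-unary functions. The automaton of~\cite{MMKMV20} inherits the problem, as this variant of their example shows:
\[
c:=f(a,w);\quad d:=f(b,w);\quad w:=a;\quad \assume(a=b);\quad \assume(c\neq d);\quad \free(\nil).
\]
The program is streaming-coherent, and it is safe because its last step is unreachable. The automaton forgets how $c$ and $d$ were obtained when $w$ is overwritten, and reports a violation. Our interpreter has guessed whether $a=b$ before it applies $f$, so non-unary functions need no special treatment.

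A second issue is that the printed equations for computed terms in~\cite{MMKMV20} do not track the heap correctly, and the theorem is false if they are taken verbatim. Section~\ref{sec:terms} gives the rule we use, and Section~\ref{sec:forests} records how we read the definition of forests.

\medskip\noindent The paper contains the following results.
\begin{itemize}
\item A streaming-coherent program that is unsafe on a forest has a single-pass counterexample (Section~\ref{sec:single}).
\item For arbitrary programs over a fixed signature, the existence of a single-pass counterexample is decidable in $\PSPACE$. The main theorem follows (Section~\ref{sec:search}).
\item The corrections to the definition of terms are necessary (Section~\ref{sec:needed}). The proof of the main theorem does not depend on that section.
\end{itemize}

\section{Preliminaries}

\subsection{Programs and Executions}

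Programs have a finite set of variables, each of sort location or data. A \emph{field} $h$ maps locations to locations (a \emph{pointer}) or to data, and a \emph{function} $f$ maps tuples of data to data. Programs are built by sequencing, conditionals and loops, with Boolean combinations of equalities between variables as conditions. An \emph{execution} is the sequence of steps along a control path. The steps are well-sorted and have the forms
\begin{gather*}
x:=y,\qquad x:=\fld yh,\qquad \fld yh:=x,\qquad x:=f(y_1,\dots,y_r),\\
\alloc(x),\qquad \free(y),\qquad \assume(x=y),\qquad \assume(x\neq y).
\end{gather*}
Prefixes of executions are \emph{partial executions}. They label the paths from the entry of the control-flow graph, which has polynomial size. Reads $x:=\fld yh$ and function applications are \emph{lookups}. Reads, writes and $\free(y)$ are \emph{accesses} to the location in $y$. As in~\cite{MMKMV20}, the signature is fixed; we use only that its arities are bounded.

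\subsection{Semantics of Executions}

A \emph{heap structure} $\M$ has a set of data values, a set of \emph{static} locations, and \emph{dynamic} locations $e_0,e_1,\dots$. It interprets the functions $f$ and the constants. Among the constants is $\wh x$, the initial value of the variable $x$. For each field $h$ it also interprets a unary symbol $\wh h$, the initial contents of $h$. Location constants are static. For each pointer $p$, the map $\wh p$ sends static locations to static locations and fixes every dynamic location. We add special constants $\mathsf c_j$ denoting $e_j$, and write $\M(t)$ for the value of a ground term $t$.

Steps have their usual effect, and $\alloc(x)$ puts the next dynamic location in $x$. This defines the \emph{run} of an execution on $\M$. \emph{Time} $k$ is the moment after $k$ steps. The execution is \emph{feasible} on $\M$ if all its assumptions hold in the run.

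\subsection{Terms Computed by an Execution}\label{sec:terms}

Fix an execution. We define the term $\Comp_k(x)$ held by $x$ at time $k$, starting from $\Comp_0(x)=\wh x$. Let $\alpha_k$ be the set of pairs of terms equated by assumptions in the first $k$ steps, and let $\equiv_k$ be its congruence closure. The \emph{address} of an access is the term held by $y$ just before it. Step $k+1$ assigns terms as follows, and leaves all other variables alone.
\begin{itemize}
\item $x:=y$ copies the term of $y$, and $x:=f(y_1,\dots,y_r)$ applies $f$ to the terms of the $y_i$.
\item $\alloc(x)$ gives $x$ the next constant $\mathsf c_j$. It also counts as writing $\mathsf c_j$ to every pointer at the address $\mathsf c_j$.
\item A read $x:=\fld yh$ with address $t$ gives $x$ the term stored by the latest earlier write to $h$ whose address is $\equiv_k t$. If there is no such write, it gives $x$ the term $\wh h(t)$.
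\end{itemize}
Let $T_k$ be the set of terms held at times up to $k$. It is closed under subterms.

The equations printed in~\cite[Section~3.3]{MMKMV20} differ in three ways. They attach field contents to variable names rather than to terms, they compare addresses at the time of the write, and they ignore the pointers of a newly allocated cell. The automaton of~\cite[Section~6.1]{MMKMV20} agrees with our rule on all three points (see its cases 1, 2, 6 and 8).

We need one standard fact about congruence closure~\cite{Sho78,NO80}.

\begin{lemma}\label{lem:local}
Let $T$ be closed under subterms. Let $\sim$ be a sort-respecting equivalence on $T$ such that $g(t_1,\dots,t_r)\sim g(t'_1,\dots,t'_r)$ whenever both terms lie in $T$ and $t_i\sim t'_i$ for all $i$. If $E\subseteq{\sim}$, then the congruence closure of $E$, restricted to $T$, is contained in $\sim$.
\end{lemma}
\begin{proof}
Complete the partial algebra $T/{\sim}$ arbitrarily. Each $t\in T$ evaluates to its own class, and the equations $E$ hold.
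\end{proof}

\section{Forests, Streaming-Coherence, and the Main Theorem}

\subsection{Forests and Memory Safety}\label{sec:forests}

A \emph{reachability specification} $\varphi$ lists, for $1\le i\le n$, a set $\Start_i$ of location constants, a set $\Ptr_i$ of pointers, and a location constant $\stp_i$. Let $F_i$ be the set of terms built from $\Start_i$ with the symbols $\wh p$, $p\in\Ptr_i$. Members of $\bigcup_iF_i$ are \emph{forest terms}, and the locations $\M(\stp_i)$ are the \emph{stops} of $\M$.

\begin{definition}[Forest]
A heap structure $\M$ is a \emph{forest} for $\varphi$ if the following hold.
\begin{enumerate}[label=(F\arabic*)]
\item Every pointer initially fixes every stop.
\item If $t\in F_i$ and $\M(t)$ is a stop, then $\M(t)=\M(\stp_i)$.
\item If $t\in F_i$, $t'\in F_j$, and $\M(t)=\M(t')$ is not a stop, then $t=t'$, and either $i=j$ or $t$ is a constant.
\end{enumerate}
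\end{definition}

This restates~\cite[Definition~7]{MMKMV20}, read as the text of that paper requires: its third clause does not compare a term of $F_i$ with the same term of the same $F_i$, and stops are never allocated. Trees may share a root. Variables and pointers outside $\varphi$ may point into the trees.

Initially, the \emph{allocated} locations are the values of forest terms other than stops. An $\alloc$ adds its location to this set and a $\free$ removes its location. A \emph{counterexample} for a program is a forest $\M$ with a partial execution $\rho\cdot s$ such that $\rho$ is feasible on $\M$ and $s$ then accesses an unallocated location. The program is \emph{memory safe} if it has no counterexample.

\subsection{Streaming-Coherent Programs}

The \emph{forest equality closure} $\cong_k$ is the least congruence that contains $\alpha_k$ and has the following property: if it relates distinct terms $t\in F_i$ and $t'\in F_j$, then it relates $t$ to $\stp_i$ and $t'$ to $\stp_j$. By (F2) and (F3), equality of values in a forest has this property. So for every forest $\M$ that satisfies $\alpha_k$,
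\begin{equation}\label{eq:sound}
t\equiv_k t'\ \Longrightarrow\ t\cong_k t'\ \Longrightarrow\ \M(t)=\M(t').
\end{equation}
We call $u$ a \emph{superterm of $t$ modulo} a congruence if some term congruent to $u$ has a subterm, possibly itself, that is congruent to $t$.

\begin{definition}[Streaming-Coherence~\cite{MMKMV20}]
A program is \emph{streaming-coherent} for $\varphi$ if each of its executions satisfies the following for all $k$.
\begin{description}
\item[Memoizing.] If step $k+1$ is a lookup whose result is $\cong_k$ to some $u\in T_k$, then $u\cong_k\Comp_k(z)$ for some variable $z$.
\item[Early Assumes.] If step $k+1$ is $\assume(x=y)$ on data variables, and $u\in T_k$ is a superterm of $\Comp_k(x)$ or $\Comp_k(y)$ modulo $\cong_k$, then $u\cong_k\Comp_k(z)$ for some variable $z$.
\end{description}
\end{definition}

\begin{theorem}[{\cite[Theorem~7]{MMKMV20}}]\label{thm:main}
Over a fixed signature, and with terms as in Section~\ref{sec:terms}, the following problem is $\PSPACE$-complete: given $\varphi$ and a program that is streaming-coherent for $\varphi$, decide whether the program is memory safe on all forests for $\varphi$.
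\end{theorem}

\section{Single-Pass Counterexamples for Streaming-Coherent Programs}\label{sec:single}

The \emph{registers} are the program variables together with the constants in $\varphi$. A value is \emph{held} at a given time if some register has that value. In particular, stops are always held.

\begin{definition}[Single-Pass]
A run is \emph{single-pass} if, for every value, the times at which it is held form an interval. A counterexample $(\M,\rho\cdot s)$ is single-pass if the run of $\rho$ on $\M$ is.
\end{definition}

\begin{theorem}\label{thm:single}
A streaming-coherent program that has a counterexample has a single-pass counterexample.
\end{theorem}

Fix a counterexample, with forest $\M$. Call the forest terms and the constants $\mathsf c_j$ \emph{canonical}. By (F3), a location other than a stop is the value of at most one canonical term. An access at step $k+1$ is \emph{justified} if its address is $\equiv_k$ to a canonical term and the location it accesses on $\M$ is allocated at time $k$. The last step of the counterexample is not justified. Let $s$ be the first unjustified access, let $\rho$ be the execution before it, and let $m$ be the length of $\rho$. Then $\rho$ is feasible on $\M$.

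\subsection{Aliasing Is Determined}

\begin{lemma}\label{lem:alias}
Let $k\le m$.
\begin{enumerate}[label=(\alph*)]
\item In the run on $\M$, each variable $x$ has the value $\M(\Comp_k(x))$ at time $k$, and $\M$ satisfies $\alpha_k$.
\item Let $t$ be the address of a step of $\rho$ numbered at most $k+1$, and let $t'$ be another such address or a canonical term. Then $\M(t)=\M(t')$ if and only if $t\equiv_k t'$.
\item If $p$ is a pointer and $\wh p(t)\in T_k$, then $\M(t)$ is static. Hence the only terms in $T_k$ with dynamic values are the $\mathsf c_j$ allocated so far.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose (a) holds up to time $k$, so that $\equiv_k$ preserves values. In (b), both terms are $\equiv_k$ to canonical terms, and $\M(t)$ is not a stop because it is allocated at some time. If the values are equal, the two canonical terms therefore coincide. This proves (b) at time $k$.

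If step $k+1$ of $\rho$ is a read, then by (b) the rule of Section~\ref{sec:terms} selects exactly the latest write to the field and location being read, if there is one. So (a) holds at time $k+1$. For other steps this is immediate, using feasibility for assumptions.

In (c), $t$ is the address of a read of $p$ that found no earlier write, whereas allocation writes all pointers of a dynamic location.
\end{proof}

\subsection{Removing Coincidences}

Call a term $t$ \emph{ordinary} if $\M(t)$ is not a stop. Data terms and the addresses in $\rho$ are ordinary.

\begin{lemma}\label{lem:model}
For each $k\le m$ there is a forest $\M_k$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The first $k$ steps of $\rho$ are feasible on $\M_k$, and each variable $x$ has the value $\M_k(\Comp_l(x))$ at each time $l\le k$.
\item If $t,t'\in T_k$ and $t$ is ordinary, then $\M_k(t)=\M_k(t')$ if and only if $t\equiv_k t'$. The non-ordinary terms of $T_k$ evaluate to stops.
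\end{enumerate}
Moreover, $(\M_m,\rho\cdot s)$ is a counterexample.
\end{lemma}
\begin{proof}
Call $t\in T_k$ \emph{pinned} if it is not ordinary or is $\equiv_k$ to a canonical term. Put $\nu(t)=\M(t)$ for pinned $t$. For each remaining $\equiv_k$-class of $T_k$, add a new data value or static location to $\M$, and let $\nu$ map the class to it. Then on $T_k$
\begin{equation}\label{eq:nu}
t\equiv_k t'\ \Longrightarrow\ \nu(t)=\nu(t')\ \Longrightarrow\ \M(t)=\M(t').
\end{equation}
For ordinary $t$ the first implication reverses, by uniqueness of canonical terms.

Obtain $\M_k$ by redefining
\[
g(\nu(t_1),\dots,\nu(t_r)):=\nu(g(t_1,\dots,t_r))\qquad\text{for all } g(t_1,\dots,t_r)\in T_k,\ r\ge0 .
\]
The $t_i$ are data terms or addresses, hence ordinary, so these assignments are consistent. Keep all other entries of $\M$. Let pointers that are still undefined be self-loops, and complete the data operations arbitrarily. By Lemma~\ref{lem:alias}(c), $\M_k$ is a heap structure, and by induction on terms $\M_k(t)=\nu(t)$ on $T_k$.

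The constants of $\varphi$ keep their values, since those in $T_k$ are pinned. The pointers of stops are untouched. Every forest term $\wh p(u)$ also keeps its value, by induction on the term. Indeed, $\wh p$ is redefined at $\M(u)$ only on account of a term $\wh p(t)\in T_k$ with $\M(t)=\M(u)$. Then $t\equiv_k u$ by Lemma~\ref{lem:alias}(b), so $\wh p(t)$ is pinned and the entry does not change. Thus $\M_k$ is a forest with the same stops and the same initially allocated locations as $\M$, and (b) holds.

We prove (a) by induction on $l$. Addresses are pinned, so the steps access the same locations as on $\M$. A read therefore sees the same write as on $\M$, or sees none and returns $\wh h(\nu(t))=\nu(\wh h(t))$. The other assignments are immediate, and the assumptions hold by~\eqref{eq:nu}.

In particular, the same locations are allocated after $\rho$ on $\M_m$ as on $\M$. Let $t$ be the address of $s$. If $t$ is not pinned, then $\M_m(t)$ is a new location. If $t$ is not ordinary, then $\M_m(t)$ is a stop. Neither is allocated. In the remaining case $t$ is $\equiv_m$ to a canonical term, and $\M_m(t)=\M(t)$ is unallocated because $s$ is unjustified.
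\end{proof}

\subsection{Discarded Values Do Not Return}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The \emph{lifetime} of a $\equiv_k$-class of $T_k$ is the set of times $l\le k$ at which some variable holds one of its terms. The class is \emph{live} if its lifetime contains $k$. We prove by induction on $k\le m$ that every class of ordinary terms has an interval as its lifetime. By Lemma~\ref{lem:model}, the case $k=m$ shows that $(\M_m,\rho\cdot s)$ is single-pass.

The case $k=0$ is trivial. Consider step $k+1$. The forest $\M_k$ satisfies $\alpha_k$, so by~\eqref{eq:sound} and Lemma~\ref{lem:model}(b), an ordinary $u\in T_k$ with $u\cong_k\Comp_k(z)$ also satisfies $u\equiv_k\Comp_k(z)$. For ordinary $u$, both coherence conditions thus conclude that the class of $u$ is live.

Suppose the step is not an equality assumption. Then the congruence does not change, and at most one variable receives a term. It suffices that this term, if ordinary, belongs to a live class or is congruent to nothing in $T_k$. This is clear for a copy. It follows from Lemma~\ref{lem:alias}(c) for an allocation, and from Memoizing for a lookup.

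Suppose the step equates the terms $t$ and $t'$, so that $T_{k+1}=T_k$. We choose a union $L$ of live classes that contains $t$ and $t'$, and let $\sim$ be $\equiv_k$ on $T_k$ with $L$ merged into a single class. In both cases below, $\sim$ satisfies the hypothesis of Lemma~\ref{lem:local}.
\begin{itemize}
\item \emph{Locations.} Let $L$ be the union of the classes of $t$ and $t'$. If $\wh h(u),\wh h(u')\in T_k$ and $u\sim u'$, then $u$ and $u'$ are addresses with the same value in $\M$. So already $u\equiv_k u'$, by Lemma~\ref{lem:alias}(b). On data terms, $\sim$ is $\equiv_k$.
\item \emph{Data.} Let $L$ consist of the superterms in $T_k$ of $t$ or $t'$ modulo $\equiv_k$. These are data terms, and their classes are live by Early Assumes. If two applications in $T_k$ have corresponding arguments that are related by $\sim$ but not by $\equiv_k$, then these arguments lie in $L$. Hence so do both applications.
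\end{itemize}
By Lemma~\ref{lem:local}, $\equiv_{k+1}$ on $T_k$ is contained in $\sim$. So only live classes are merged, and a union of intervals that all contain $k$ is an interval.
\end{proof}

\section{Finding Single-Pass Counterexamples}\label{sec:search}

\begin{theorem}\label{thm:search}
Over a fixed signature, one can decide in polynomial space whether an arbitrary program has a single-pass counterexample for a given $\varphi$.
\end{theorem}

\subsection{The Interpreter}

The interpreter draws values from three infinite pools: data, static locations and dynamic locations. A \emph{slot} is a field paired with a location, or a function paired with a tuple of data values. The interpreter stores the register values, a partial \emph{table} from slots to values, a set $A$ of locations, and a \emph{label} $\lambda(e)\subseteq\{1,\dots,n\}$ for each location $e$. The label lists the trees in which $e$ has been found, and $e$ is \emph{labelled} if $\lambda(e)\ne\emptyset$. Put $J(p,e)=\{i\in\lambda(e): p\in\Ptr_i\}$.

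\paragraph{Initial State.}
Guess data values and static locations for the registers, giving $x$ and $\wh x$ the same value when both are registers. Require that (F2) and (F3) hold for the start constants, and that
\begin{equation}\label{eq:shared}
\stp_i \text{ and } \stp_j \text{ have the same value if } \Start_i\cap\Start_j\ne\emptyset \text{ and } \Ptr_i\cap\Ptr_j\neq\emptyset .
\end{equation}
The \emph{roots} are the values of start constants other than stops. Label each root with those $i$ for which it is the value of a constant in $\Start_i$. All other labels are empty, $A$ is the set of roots, and the table is empty.

\paragraph{Transitions.}
Guess a control path step by step. If a step accesses a location outside $A$, \emph{report} and halt. Otherwise execute it in the usual way, with the table as memory and $A$ as the allocated set. A false assumption aborts the run. An allocation takes an unused dynamic location and enters its self-pointers in the table.

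The only special rule concerns a lookup whose slot is missing from the table. Its answer is guessed and entered in the table. A data answer is arbitrary. For a pointer slot $(p,e)$ with $J(p,e)=\emptyset$, the answer is any static location. For any other pointer slot $(p,e)$ it is either
\begin{itemize}
\item the value of $\stp_i$, for $i\in J(p,e)$; or
\item if $J(p,e)=\{i\}$, an unlabelled static location other than a stop. This location is called a \emph{child}. It receives the label $\{i\}$ and is added to $A$.
\end{itemize}
The first option does not depend on $i$. Only a root can have several indices in its label, and a root is the value of a single start constant, so~\eqref{eq:shared} applies.

\begin{lemma}\label{lem:interp}
A program has a single-pass counterexample if and only if the interpreter has a single-pass run that ends in a report.
\end{lemma}
\begin{proof}
Suppose the interpreter executes $\rho$ and reports at $s$. Define $\M$ by the guessed initial values and answers, numbering the dynamic locations in order of use. Send a pointer slot $(p,e)$ that was never guessed to $\stp_i$ if $i\in J(p,e)$ under the final labels, and to $e$ if there is no such $i$. Complete the rest arbitrarily. A slot is guessed only if it has never been looked up or written. So $\M$ is well defined, and $\rho$ is feasible on $\M$ with the same register values.

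Stops never enter $A$, and pointers of dynamic locations are never guessed. So $\M$ is a heap structure satisfying (F1). A nonempty label never changes. By induction on terms, each $t\in F_i$ evaluates to $\M(\stp_i)$ or to a location whose label contains $i$, which gives (F2). Among the slots with $J\neq\emptyset$, none leads to a root and exactly one leads to each child. So each labelled location is the value of exactly one forest term. Children have singleton labels, and (F3) follows. The initially allocated locations of $\M$ are thus exactly those that are eventually labelled. Hence $A$ is the allocated set after $\rho$, and $(\M,\rho\cdot s)$ is a counterexample.

Conversely, take a counterexample with forest $\M$, and let the interpreter guess the true values. The initial guess is legal. For~\eqref{eq:shared}, a shared constant $c$ and a shared pointer $p$ give $\wh p(c)\in F_i\cap F_j$, which for $i\ne j$ evaluates to both stops by (F3) and (F2). We maintain the following invariant: if $i\in\lambda(e)$, then $e=\M(t)$ for some $t\in F_i$ that is a constant or has the form $\wh q(u)$ with $(q,\M(u))$ in the table.

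Consider a lookup at a missing pointer slot $(p,e)$. The slot has not been written, so $e$ is static, and the true answer is the static location $\wh p(e)$. If $J(p,e)=\emptyset$, this is a legal guess. Otherwise let $i\in J(p,e)$ and $e=\M(t)$ with $t\in F_i$. If the answer is a stop, it is $\M(\stp_i)$ by (F2). If not, (F3) shows that $J(p,e)=\{i\}$ and that $\wh p(t)$ is the only forest term with this value. Its slot is missing, so by the invariant the answer is unlabelled. The guess is again legal, and the invariant is preserved.

A new child is initially allocated in $\M$. It has not been freed, since until it reports the interpreter frees only labelled or dynamic locations. So $A$ is always contained in the allocated set, and the interpreter reports at or before the last step. In both directions the register values agree, so single-pass runs correspond to single-pass runs.
\end{proof}

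\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Restrict each guess to a value that is currently held or has never been held. When a value ceases to be held, erase its label, remove it from $A$, and delete the table entries that have it as an argument. Where it is the result of an entry, replace it by a marker $\dagger$. Abort if a lookup returns $\dagger$. A single-pass run never consults the erased information. A discarded value could return only through a guess or a table entry, and both are now excluded. So the modified interpreter has exactly the single-pass runs of the original.

Between steps its state mentions only held values, and unmentioned values in the same pool are interchangeable. With $N$ registers, $N+1$ reusable names per pool therefore suffice. If $r\geq1$ bounds the arities, the table has at most $(N+1)^r$ entries per symbol. So the interpreter runs in nondeterministic polynomial space, which equals $\PSPACE$ by Savitch's theorem~\cite{Sav70}. Now apply Lemma~\ref{lem:interp}.
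\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership in $\PSPACE$ follows from Theorems~\ref{thm:single} and~\ref{thm:search}.

For hardness we use the usual encoding of Boolean programs. Take a deterministic polynomial-space Turing machine and an input. After $\assume(b_0\ne b_1)$, store each bit of the configuration in a data variable, as a copy of $b_0$ or $b_1$. A loop of polynomial size, using only tests and copies, simulates the machine and exits exactly when it accepts. Follow the loop by $\free(\nil)$, and let $\varphi$ have the stop $\wh{\nil}$ and no start constants. The program is unsafe if and only if the machine accepts. It has no lookups, so Memoizing is vacuous. Its terms are constants and are congruent only to constants. A computed superterm of $\Comp_k(x)$ is thus congruent to $\Comp_k(x)$, and Early Assumes holds.
\end{proof}

\section{The Corrections to the Definition of Terms Are Needed}\label{sec:needed}

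If terms misdescribe the heap, a program can retrieve a discarded value while appearing to compute a new term.

\begin{proposition}
For a suitable fixed signature, memory safety of streaming-coherent programs on forests is undecidable under each of the following variants of Section~\ref{sec:terms}.
\begin{enumerate}[label=(\roman*)]
\item Allocation does not count as a write.
\item Addresses are compared modulo the congruence at the time of the write.
\item As printed in~\cite{MMKMV20}, a read of $\fld yh$ yields a term attached to the name $y$. This term is initially $\wh h(\wh y)$, and it changes only at a write to $h$ whose address is congruent to the term then held by $y$.
\end{enumerate}
\end{proposition}
\begin{proof}
We simulate a two-counter machine and execute $\free(\nil)$ if it halts. Halting is undecidable~\cite{Min67}. The control state is kept in bits as above. Each counter is a stack with a top variable $z$, a link pointer $p$, and a data field $d$ that marks the bottom cell. A push takes a new cell $g$, writes $\fld gp:=z$ and $\fld gd$, and then sets $z:=g$. A pop is
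\[
y:=\fld zq;\qquad a:=\fld yd;\qquad z:=\fld yp ,
\]
where the pointer $q$ is never written. A bottom cell is pushed at the start and whenever one is popped. There are no data functions, so Early Assumes holds.

For (i), new cells come from $\alloc(g)$, so $\fld zq=z$, and there are no start constants. For (ii), they come from an input list that starts at $\wh g$ and stops at $\wh{\nil}$. Each push begins with $\assume(g\ne\nil)$ and ends with $g:=\fld g{\mathit{next}}$, and each pop has $\assume(y=z)$ after its first step. In both cases feasible runs simulate the machine faithfully, and a halting computation is feasible on some forest.

It remains to check Memoizing. Congruent location terms become identical when $\wh q$ is erased, so distinct forest terms are never congruent and ${\cong_k}={\equiv_k}$. By Lemma~\ref{lem:local}, $\wh h(t)$ is congruent to no earlier term unless some $\wh h(t')$ with $t'\equiv_k t$ was computed before. Inductively, the terms $t$ held by the top variables at the pops erase to pairwise distinct terms $\wh p^{\,j}(c)$, where $c$ is the term of a pushed cell. So $\wh q(t)$ is congruent to no earlier term when it is computed. The two reads through $y$ then match no write, and they yield $\wh d(\wh q(t))$ and $\wh p(\wh q(t))$, which are again congruent to no earlier term. The same holds for the results of $g:=\fld g{\mathit{next}}$.

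For (iii), use the program for (i). Its writes have newly allocated addresses, held by $g$ alone. So its reads yield only $\wh d(\wh y)$, $\wh p(\wh y)$, and $\wh q(\wh z)$ for the two top variables $z$. Add a preamble that allocates these three variables and reads the four terms into spare variables, which are never overwritten.
\end{proof}

\section{Related Work}

The problem, the notion of streaming-coherence and Theorem~\ref{thm:main} are due to~\cite{MMKMV20}. Coherence was introduced in~\cite{MMV19}, which points out its kinship with bounded path-width. Our interval condition is the one that defines a path decomposition. Term models are used in both papers, and Lemma~\ref{lem:model} is a term model built on top of a given forest.

The work in~\cite{GSG21} found the problem with non-unary functions and proved decidability anew for coherent programs without updatable fields. It composes three abstractions of path conditions, one of them based on covers, and obtains the stronger conclusion that such programs are bisimilar to finite systems. The work in~\cite{MMV25} extends coherence to regular sets of existential formulae, and~\cite{JM26} extends this to sets generated by higher-order schemes. The use of locally consistent finite annotations in that line of work is close in spirit to our guessing of values. We know of no earlier complete proof of Theorem~\ref{thm:main}.

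Guessing a field when it is first read is the lazy initialization of~\cite{KPV03}. Replacing an infinite domain by a few reusable names is standard for register automata~\cite{KF94}. Other approaches to programs that make few passes over a structure include streaming transducers for lists~\cite{AC11} and an encoding of tree-manipulating programs into Horn clauses~\cite{FP25}.

\section{Conclusions and Future Work}

For memory safety on forests, streaming-coherence is needed only to guarantee that an unsafe program has a single-pass counterexample. The search for one applies to every program, and every error it reports is real. We have not revisited the other results of~\cite{MMKMV20}, on alias-aware programs and on recognizing streaming-coherence. It would be useful to find broader conditions that guarantee single-pass counterexamples, since Theorem~\ref{thm:search} would apply to them unchanged.

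\end{document}
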